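# SHARP GUARANTEES FOR TRAINING DEEP NETWORKS BY MINI-BATCH VARIABLE ELIMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the training of a deep network whose last layer is obtained by ridge regression on each mini-batch. The known guarantee for this method has an error floor that grows quadratically with the size of the dataset. We determine the worst-case floor up to universal constants. It is free of this growth and of all dimensions, and for small step sizes it decays as the inverse square of the mini-batch size. We then remove the floor by combining the same mini-batch gradients recursively. The resulting algorithm finds an $\epsilon$-stationary point with $O(\kappa\epsilon^{-3})$ feature evaluations, where $\kappa$ measures the conditioning of the last layer. We prove that no randomized algorithm does better in the worst case.

***Index Terms*—** variable elimination, biased stochastic gradients, variance reduction, lower bounds.

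## 1. INTRODUCTION

The last layer of a deep network is much easier to train than the others. With a squared loss and a ridge penalty, it solves a linear system once the features are fixed. Roulet, Jones and Harchaoui [1] solve this system on each mini-batch and take gradient steps on the remaining parameters. These steps are biased, because the classifier is fitted on the same examples that are used for back-propagation. Their Theorem 2.1 therefore guarantees stationarity only up to an error floor.

We determine in this paper the size of this floor and the cost of removing it. Theorem 2.2 improves the guarantee of [1] for the same algorithm under the same assumptions, and Theorem 2.3 shows that both of its error terms are attained. Theorem 3.1 gives a variant with no floor. Theorem 3.3 shows that this variant is worst-case optimal among all algorithms, jointly in the accuracy and the condition number.

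**Related work.** Eliminating the linear variables of a least-squares problem is known as variable projection [2]. It has been applied to deep networks with large batches [3], and with last-layer updates that retain information from earlier mini-batches [4, 5]. The convergence theorem of [5] concerns infinitely wide networks in continuous time. To our knowledge, [1] has the best previous guarantee for plain mini-batch elimination.

Treating bias and variance separately in a descent argument is standard [6]. The $O(1/m)$ bias of smooth plug-in estimators on $m$ samples is classical, and plug-in bias is central in conditional stochastic optimization [7, 8]. The difficulty here is to find the exact dependence on the ridge penalty, uniformly over dimensions and batch sizes.

Our variant uses the recursive estimator of [9, 10]. In bilevel optimization, such estimators give optimal exponents in the sample size $n$ and the accuracy $\epsilon$ when the condition number $\kappa$ is fixed [11, 12]. The closest result is the bound $\tilde O(n+\sqrt n\,\kappa^{7/2}\epsilon^{-2})$ of Zhou and Niu [13] for general finite-sum bilevel problems, whose optimal dependence on $\kappa$ they leave open. They track the inner solutions, with batches of size about $\sqrt{n\kappa}$ and epochs of length about $\sqrt{n/\kappa}$. Our finite-sum bound has the same balance, without tracking or logarithmic factors.

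Lower bounds of order $\epsilon^{-3}$ for generic stochastic gradient oracles are due to [14]. Our hard objective has the architecture of Peng, Tang and Jia [15], a gated chain of hidden sign vectors, with the soft projection and quadratic penalty of [16]. The new step is to realize it as the optimal value of a ridge regression, in a way that produces the factor $\kappa$.

**Problem.** Let $(x_i,y_i)_{i=1}^n$ be a dataset with $n\ge2$ and $\|y_i\|\le1$, as for one-hot labels. Let $\phi(x,\theta)\in\mathbb R^d$ be a feature representation, differentiable in $\theta\in\mathbb R^p$. For $\lambda>0$, $\mu\ge0$ and a nonempty $S\subseteq[n]$, define

$$f_S(\theta)=\min_{W,b}\ \frac1{2|S|}\sum_{i\in S}\|W^\top\phi(x_i,\theta)+b-y_i\|^2+\frac\lambda2\|W\|_F^2+\frac\mu2\|\theta\|^2 .$$

The reduced objective is $f=f_{[n]}$, with infimum $f^*$. A random point $\hat\theta$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$. The algorithm of [1] is

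$$\theta_{k+1}=\theta_k-\tau\nabla f_{S_k}(\theta_k),\tag{1}$$

where the $S_k$ are independent uniform subsets of size $m$.

As in [1], we assume $\|\phi(x_i,\theta)\|\le r$ and $\|\nabla_\theta\phi(x_i,\theta)\|\le\ell$ for all $i$ and $\theta$. Unmarked norms are Euclidean or operator norms. Enlarging $r$ if needed, we take $r^2\ge\lambda$, and we set

$$\kappa=\frac{r^2}{\lambda},\qquad G=\frac{\ell}{\sqrt\lambda},\qquad q_m=\frac{n-m}{(n-1)m}\le\frac1m,\qquad \rho_m=\min\{1,\kappa q_m\}.$$

The letters $c,C$ denote positive universal constants, which may change from line to line. If $f$ is $L$-smooth and $\tau\le1/(2L)$, the guarantee of [1] reads

$$\min_{i<k}\mathbb E\|\nabla f(\theta_i)\|^2\le C\,\frac{f(\theta_0)-f^*}{\tau k}+O\big(G^2n^2\kappa^3q_m\big),\tag{2}$$

where the proof gives a dimension-dependent constant in the last term.

## 2. LEAST-SQUARES OBJECTIVES

**Gradient decomposition.** Let $Z=(z_i)_{i=1}^n$ collect the features $z_i=\phi(x_i,\theta)$, and let $J=(J_i)_{i=1}^n$ collect their gradients $J_i\in\mathbb R^{p\times d}$. Write $f_S(\theta)=h_S(Z)+\mu\|\theta\|^2/2$. Let $(W_S,b_S)$ be the optimal classifier on $S$, with residuals $e_{S,i}=W_S^\top z_i+b_S-y_i$. With $\mathrm E_S$ the average over $i\in S$, the envelope theorem gives

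$$\nabla f_S(\theta)=g_S(Z,J)+\mu\theta,\qquad g_S(Z,J)=\mathrm E_S[J_iW_Se_{S,i}].$$

Comparison with the zero classifier gives $\lambda\|W_S\|_F^2+\mathrm E_S\|e_S\|^2\le1$, so $\|g_S\|\le G/2$. The error

$$D_S=\nabla f_S-\nabla f$$

thus always satisfies $\|D_S\|^2\le G^2$. Since $n^2q_m\ge1$ for every $m<n$, the floor in (2) does not improve on this trivial bound.

**Gradient estimation.** We bound the mean and the second moment of $D_S$ separately, and we do the same for its increments.

**Proposition 2.1.** *For a uniform subset $S$ of size $m$ and every $\theta$,*

$$\|\mathbb E D_S(\theta)\|\le CG\rho_m,\qquad \mathbb E\|D_S(\theta)\|^2\le CG^2\rho_m.\tag{3}$$

*Suppose also that each $\nabla_\theta\phi(x_i,\cdot)$ is $\beta$-Lipschitz, and let $\Lambda=\ell^2/\lambda+\beta/\sqrt\lambda$. Then $\nabla f(\theta)-\mu\theta$ is $C\Lambda$-Lipschitz in $\theta$, and for all $\theta,\theta'$,*

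$$\begin{aligned}\|\mathbb E[D_S(\theta)-D_S(\theta')]\|&\le C\Lambda\rho_m\|\theta-\theta'\|,\\ \mathbb E\|D_S(\theta)-D_S(\theta')\|^2&\le C\Lambda^2\rho_m\|\theta-\theta'\|^2.\end{aligned}\tag{4}$$

The proof starts from the bias of the *value* $h_S$, which is quadratic in the error of the classifier. We bound this bias for complex features with imaginary parts of size up to $\sqrt\lambda/2$. Cauchy's estimates then transfer the bound to derivatives with no further loss in $\kappa$.

**Convergence analysis.** The first half of the proposition gives our bound for iteration (1).

**Theorem 2.2.** *If $f$ is $L$-smooth, then for all $1\le m\le n$, $0<\tau\le1/L$ and $k\ge1$, iteration (1) satisfies*

$$\frac1k\sum_{i=0}^{k-1}\mathbb E\|\nabla f(\theta_i)\|^2\le\frac{2(f(\theta_0)-f^*)}{\tau k}+CG^2\big(L\tau\rho_m+\rho_m^2\big).$$

At every step size, this floor is smaller than the one in (2) by a factor of order at least $n^2\kappa^2$. For $\tau\le\rho_m/L$, it is $O(q_m^2\ell^2r^4/\lambda^3)$, in place of $O(q_mn^2\ell^2r^6/\lambda^4)$. Neither of its two terms can be reduced.

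**Theorem 2.3.** *There is a universal constant $C_1$ with the following property. Let $n$ be even, $2\le m<n$, $\ell>0$, $0<\lambda\le r^2$, and $L=C_1G^2$. There are two problems with these parameters, each with two classes, an $L$-smooth reduced objective and a starting point $\theta_0$, such that for every $0<\tau\le1/L$ and every $k\ge0$:*

*(i) on the first, $\|\nabla f(\theta_k)\|\ge G\rho_m/54$, whichever mini-batches of size $m$ are used;*

*(ii) on the second, $\mathbb E\|\nabla f(\theta_k)\|^2\ge cG^2L\tau\rho_m$.*

The worst-case floor is therefore $\Theta(G^2(L\tau\rho_m+\rho_m^2))$. A batch size of order $\kappa G/\epsilon$ suffices for accuracy $\epsilon$, however large the dataset. By (i), neither reshuffling nor an adaptive choice of batches removes the floor.

## 3. BEYOND THE ERROR FLOOR

We now assume that the feature gradients are $\beta$-Lipschitz, as [1] does to establish the smoothness of $f$. We fix $\bar L\ge\Lambda+\mu$, so that $f$ is $C\bar L$-smooth. By (4), the bias of a *difference* of mini-batch gradients shrinks with the length of the step. Algorithm 1 accumulates such differences.

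> **Algorithm 1** Recursive mini-batch elimination
>
> **Inputs:** $\theta_0$, batch sizes $m$ and $M$, epoch length $T$, step size $\tau$, horizon $k$.
>
> For $i=0,\dots,k-1$:
> 1. If $T$ divides $i$, draw a uniform $S_i$ of size $M$ and set $v_i=\nabla f_{S_i}(\theta_i)$.
> 2. Otherwise, draw a uniform $S_i$ of size $m$ and set $v_i=v_{i-1}+\nabla f_{S_i}(\theta_i)-\nabla f_{S_i}(\theta_{i-1})$.
> 3. Set $\theta_{i+1}=\theta_i-\tau v_i$.
>
> **Output:** $\hat\theta$ drawn uniformly from $\theta_0,\dots,\theta_{k-1}$.

**Theorem 3.1.** *For all $m,M\in[n]$, $T\ge1$ and $0<\tau\le c/(\bar L(1+T\rho_m))$, Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac{2(f(\theta_0)-f^*)}{\tau k}+CG^2\rho_M .$$

*In particular, if $M=n$ there is no floor, for any mini-batch size $m$.*

**Computational complexity.** An *evaluation* returns $\phi(x_i,\theta)$ and its gradient for one chosen pair $(i,\theta)$. The large batches need not fit in memory. One pass accumulates the means and covariances that define the classifier, and a second pass back-propagates.

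**Corollary 3.2.** *Let $f(\theta_0)-f^*\le\Delta$ and $0<\epsilon\le G$. With suitable inputs, Algorithm 1 returns an $\epsilon$-stationary point after at most*

$$C\min\left\{n+\frac{\sqrt{\kappa n}\,\bar L\Delta}{\epsilon^2},\ \ \frac{\kappa G^2}{\epsilon^2}+\frac{\kappa G\bar L\Delta}{\epsilon^3}\right\}$$

*evaluations.*

**Lower bound.** Let $\mathcal P(\kappa,\bar L,\Delta)$ be the class of problems, of any size and dimensions, with $r^2/\lambda\le\kappa$, $\Lambda+\mu\le\bar L$ and $f(0)-f^*\le\Delta$. Since $0\le f^*\le f(0)\le1/2$, only $\Delta\le1/2$ is of interest. An algorithm may be randomized, may know the labels and penalties, and may use unlimited memory and computation. It accesses the features through adaptively chosen evaluations.

**Theorem 3.3.** *Let $\kappa\ge1$, $0<\Delta\le1/2$ and $0<\epsilon\le c\sqrt{\bar L}\,\Delta$. An algorithm that returns an $\epsilon$-stationary point on every problem in $\mathcal P(\kappa,\bar L,\Delta)$ needs a budget of at least*

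$$c\,\frac{\kappa\bar L^{3/2}\Delta}{\epsilon^3}$$

*evaluations. This holds already for two classes and $n=O(\kappa\bar L/\epsilon^2)$, even if evaluations return derivatives of all orders.*

Since $G^2\le\bar L$, Corollary 3.2 matches this bound. In this range of $\epsilon$, the complexity of the class is $\Theta(\kappa\bar L^{3/2}\Delta/\epsilon^3)$.

## 4. CONCLUSION

We identified the worst-case error floor of mini-batch variable elimination and showed that a recursive variant removes it at an optimal cost. The optimality is over the class $\mathcal P$, and the hard problems use specially constructed features with $\mu>0$. We do not claim optimality for $n\ll\kappa\bar L/\epsilon^2$, or separately in $\ell$ and $\beta$. These refinements, and losses other than the squared loss, are left open.

## 5. REFERENCES

[1] V. Roulet, C. Jones, and Z. Harchaoui, "A representation-focused training algorithm for deep networks."

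[2] G. H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, 1973.

[3] E. Newman, L. Ruthotto, J. Hart, and B. van Bloemen Waanders, "Train like a (Var)Pro: Efficient training of neural networks with variable projection," arXiv:2007.13171.

[4] E. Newman, J. Chung, M. Chung, and L. Ruthotto, "slimTrain: A stochastic approximation method for training separable deep neural networks," arXiv:2109.14002.

[5] A. Galashov, N. Da Costa, L. Xu, P. Hennig, and A. Gretton, "Closed-form last layer optimization," arXiv:2510.04606.

[6] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051.

[7] Y. Hu, S. Zhang, X. Chen, and N. He, "Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning," arXiv:2002.10790.

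[8] L. He and S. P. Kasiviswanathan, "Debiasing conditional stochastic optimization," arXiv:2304.10613.

[9] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *ICML*, 2017.

[10] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *NeurIPS*, 2018.

[11] M. Dagréou, T. Moreau, S. Vaiter, and P. Ablin, "A lower bound and a near-optimal algorithm for bilevel empirical risk minimization," in *AISTATS*, 2024.

[12] T. Chu, D. Xu, W. Yao, and J. Zhang, "SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity," in *ICML*, 2024.

[13] Q. Zhou and S. Niu, "Accelerating finite-sum bilevel optimization with fully first-order oracles," arXiv:2610.24538.

[14] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

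[15] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

## A. PROOFS

Replacing $(\phi,W,\lambda)$ by $(\phi/\sqrt\lambda,\sqrt\lambda W,1)$ leaves every $f_S$ unchanged. We therefore take $\lambda=1$, so that $\|z_i\|\le\sqrt\kappa$, $\|J_i\|\le G$ and $\Lambda=G^2+\beta$. We write $\rho=\rho_m$, $\|Z\|_\infty=\max_i\|z_i\|$ and $\|J\|_\infty=\max_i\|J_i\|$. An omitted subscript $S$ means $S=[n]$.

Let $\delta_S=\mathrm E_S-\mathrm E_{[n]}$. The variance formula for sampling without replacement (see [1, Lemma A.3]) gives, for any vectors $a_1,\dots,a_n$ in a Euclidean space,

$$\mathbb E\|\delta_S[a]\|^2\le q_m\,\mathrm E_{[n]}\|a\|^2.\tag{5}$$

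### Upper bounds

**Lemma A.1.** *Let $\mathcal T=\{Z\in\mathbb C^{n\times d}:\|Z\|_\infty\le2\sqrt\kappa,\ \|\operatorname{Im}Z\|_\infty\le1/2\}$ and $\|J\|_\infty\le1$. Then $h_S$ and $g_S(\cdot,J)$ extend to rational functions of $Z$ without poles on $\mathcal T$. On this set,*

$$\|g_S\|\le6,\qquad|\mathbb Eh_S-h|\le C\rho,\qquad\mathbb E\|g_S-g\|^2\le C\rho .$$

*Proof.* For a complex classifier $w=(W,b)$, write $w(z)=W^\top z+b$. Define a symmetric bilinear form, without conjugation, and a norm by

$$B_S(w,w')=\operatorname{Tr}(W^\top W')+\mathrm E_S[w(z)^\top w'(z)],\qquad\|w\|_S^2=\|W\|_F^2+\mathrm E_S\|w(z)\|^2 .$$

By Cauchy–Schwarz, $|B_S(w,w')|\le\|w\|_S\|w'\|_S$.

*Coercivity.* With $\bar w=(\bar W,\bar b)$, we have

$$\begin{aligned}\operatorname{Re}B_S(w,\bar w)&=\|W\|_F^2+\mathrm E_S\big[\|w(\operatorname{Re}z)\|^2-\|W^\top\operatorname{Im}z\|^2\big]\\&\ge\tfrac34\|W\|_F^2+\mathrm E_S\|w(\operatorname{Re}z)\|^2 .\end{aligned}$$

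Both $\|w\|_S^2$ and $\|\bar w\|_S^2$ are at most twice the last expression. Hence $|B_S(w,\bar w)|\ge\frac12\|w\|_S\|\bar w\|_S$, and

$$\|w\|_S\le2\sup_{\|w'\|_S\le1}|B_S(w,w')|.\tag{6}$$

The normal equations are $B_S(w_S,w')=\mathrm E_S[y^\top w'(z)]$ for all $w'$. They form a square linear system whose coefficients are polynomial in $Z$. By (6), it is invertible on $\mathcal T$, and

$$\|w_S\|_S\le2,\qquad(\mathrm E_S\|e_S\|^2)^{1/2}\le3 .$$

Define $g_S$ by its formula in Section 2, and $h_S=F_S(w_S)$, where

$$F_S(w')=\tfrac12B_S(w',w')-\mathrm E_S[y^\top w'(z)]+\tfrac12\mathrm E_S\|y\|^2 .$$

These are the required extensions, and $\|g_S\|\le6$, $|h_S|\le5$. This proves the lemma when $\rho=1$, so suppose $\rho=\kappa q_m$.

*Error of the classifier.* Let $w=(W,b)$ and $e$ now denote the full-data classifier and residuals. Put $u=w_S-w$, with linear part $U$. Subtracting the two sets of normal equations gives

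$$B_S(u,w')=-\delta_S[e^\top w'(z)]=-\operatorname{Tr}\big(W'^\top\delta_S[ze^\top]\big)-b'^\top\delta_S[e].$$

If $\|w'\|_S\le1$, then $\|W'\|_F\le1$ and $\|b'\|=\|\mathrm E_S[w'(z)]-W'^\top\mathrm E_S[z]\|\le3\sqrt\kappa$. By (6),

$$\|u\|_S\le2\|\delta_S[ze^\top]\|_F+6\sqrt\kappa\,\|\delta_S[e]\| .$$

The vectors $z_i,e_i$ do not depend on $S$. So (5) gives $(\mathbb E\|u\|_S^2)^{1/2}\le30\sqrt{\kappa q_m}$.

*Values and gradients.* We have $\mathbb EF_S(w)=h$. Since $w_S$ is the critical point of the quadratic $F_S$, we also have $F_S(w)-h_S=\frac12B_S(u,u)$. Thus $|\mathbb Eh_S-h|\le450\rho$. Finally,

$$g_S-g=\mathrm E_S\big[J_i\big(Ue_{S,i}+Wu(z_i)\big)\big]+\delta_S[J_iWe_i].$$

The first term has norm at most $5\|u\|_S$. The second has second moment at most $36q_m$ by (5). □

*Proof of Proposition 2.1.* Let $Z,X,X'$ be real, with $\|Z\|_\infty\le\sqrt\kappa$ and $\|X\|_\infty,\|X'\|_\infty\le1$. Then $Z+tX+t'X'\in\mathcal T$ for all complex $|t|,|t'|\le1/4$. Consider the three maps

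$$A_0(Z,J)=g,\qquad A_1(Z,J)=(g_S-g)_{|S|=m},\qquad A_2(Z,J)=\mathbb Eg_S-g,$$

where $A_1$ is measured in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. Each is linear in $J$. We claim that, for real $J$ and $j=0,1,2$,

$$\|A_j(Z,J)\|+\big\|\partial_{t'}A_j(Z+t'X',J)|_{t'=0}\big\|\le C\rho^{j/2}\|J\|_\infty .\tag{7}$$

We may assume $\|J\|_\infty\le1$. For $j=0,1$, the claim follows from Lemma A.1 and Cauchy's estimate for vector-valued functions of $t'$.

For $j=2$, fix a unit vector $a\in\mathbb R^p$ and take $X_i=J_i^\top a$. For real $t'$, the envelope theorem gives

$$a^\top A_2(Z+t'X',J)=\partial_t\,(\mathbb Eh_S-h)(Z+tX+t'X')\big|_{t=0}.$$

The function being differentiated is holomorphic and bounded by $C\rho$ on the bidisc of radius $1/4$. Its derivatives $\partial_t$ and $\partial_t\partial_{t'}$ at the origin are therefore at most $4C\rho$ and $16C\rho$ in modulus. Taking the supremum over $a$ proves (7).

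Since $D_S=g_S-g$, (7) gives (3). Now let $(Z,J)$ and $(Z',J')$ correspond to $\theta$ and $\theta'$. Using linearity in $J$ and integrating (7) along the segment from $Z$ to $Z'$, we get

$$\begin{aligned}\|A_j(Z,J)-A_j(Z',J')\|&\le C\rho^{j/2}\big(G\|Z-Z'\|_\infty+\|J-J'\|_\infty\big)\\&\le C\rho^{j/2}\Lambda\|\theta-\theta'\| .\end{aligned}$$

The case $j=0$ is the Lipschitz claim, and the cases $j=1,2$ are (4). □

*Proof of Theorem 2.2.* Condition on $\theta_i$ and let $\bar g=\mathbb E\nabla f_{S_i}(\theta_i)$. The variance of $\nabla f_{S_i}(\theta_i)$ is at most $\mathbb E\|D_{S_i}(\theta_i)\|^2$. Smoothness, $L\tau\le1$ and (3) give

$$\begin{aligned}\mathbb Ef(\theta_{i+1})-f(\theta_i)&\le-\tau\nabla f(\theta_i)^\top\bar g+\frac\tau2\|\bar g\|^2+CL\tau^2G^2\rho\\&=-\frac\tau2\|\nabla f(\theta_i)\|^2+\frac\tau2\|\bar g-\nabla f(\theta_i)\|^2+CL\tau^2G^2\rho .\end{aligned}$$

By (3), $\|\bar g-\nabla f(\theta_i)\|^2\le CG^2\rho^2$. Take expectations and sum over $i<k$. □

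*Proof of Theorem 3.1.* Let $\xi_i=v_i-\nabla f(\theta_i)$, and let $i_0$ be the largest multiple of $T$ not exceeding $i$. Then

$$\xi_i=\xi_{i_0}+\sum_{j=i_0+1}^i\big(D_{S_j}(\theta_j)-D_{S_j}(\theta_{j-1})\big).$$

Given the past, (4) shows that the $j$-th term has mean of norm at most $C\bar L\rho\tau\|v_{j-1}\|$ and variance at most $C\bar L^2\rho\tau^2\|v_{j-1}\|^2$. The centered terms are martingale differences, so their variances add. We bound the sum of the means by Cauchy–Schwarz, and $\xi_{i_0}$ by (3). This gives

$$\mathbb E\|\xi_i\|^2\le CG^2\rho_M+C\bar L^2\tau^2(\rho+T\rho^2)\sum_{j=i_0}^{i-1}\mathbb E\|v_j\|^2 .$$

Each $j$ occurs in at most $T$ of these sums, and $T\rho+T^2\rho^2\le(1+T\rho)^2$. If the constant in the step-size condition is small enough, then

$$\sum_{i<k}\mathbb E\|\xi_i\|^2\le CkG^2\rho_M+\frac12\sum_{i<k}\mathbb E\|v_i\|^2,\tag{8}$$

and $f$ is $1/(2\tau)$-smooth. The latter implies

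$$f(\theta_{i+1})\le f(\theta_i)-\frac\tau2\|\nabla f(\theta_i)\|^2-\frac\tau4\|v_i\|^2+\frac\tau2\|\xi_i\|^2 .$$

Sum over $i<k$, take expectations and apply (8). The terms in $v_i$ cancel, and the claim follows. □

*Proof of Corollary 3.2.* Take

$$M=\min\{n,\lceil C\kappa G^2/\epsilon^2\rceil\},\qquad m=\min\{M,\lceil\sqrt{\kappa M}\rceil\},\qquad T=\lceil M/m\rceil .$$

For $C$ large, the floor in Theorem 3.1 is at most $\epsilon^2/2$. We have $T\rho_m\le2$: either $T=1$, or $T\rho_m\le2\kappa M/m^2\le2$. We can thus take $\tau=c/\bar L$ and $k=\lceil4\Delta/(\tau\epsilon^2)\rceil$. The number of evaluations is at most

$$M+3m(k-1)\le M+C\sqrt{\kappa M}\,\bar L\Delta/\epsilon^2 .$$

Substitute $M\le n$ and $M\le C\kappa G^2/\epsilon^2$. □

### Tightness of the floor

In the constructions below, a sign $s_i=\pm1$ encodes the one-hot label $y_i=\frac12(1+s_i,1-s_i)$. The intercept absorbs the constant part, so $h_S$ is half the optimal value of the scalar ridge regression with targets $s_i$.

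Replacing $\theta$ by $a\theta$ in both the features and the penalty multiplies $\ell^2$, $\beta$, $\mu$ and $L$ by $a^2$, and gradients by $a$. We use this to normalize. We write $\iota_i$ for the $i$-th basis vector, and set

$$\psi(\vartheta)=\vartheta/\varrho,\qquad\varrho=\sqrt{1+\|\vartheta\|^2},\qquad\nabla\psi=(\mathrm I-\psi\psi^\top)/\varrho .$$

The map $\psi$ and its first two derivatives are bounded independently of the dimension. The eigenvalues of $\nabla\psi$ are $\varrho^{-3}$ along $\vartheta$ and $\varrho^{-1}$ on its orthogonal complement.

**Lemma A.2.** *Let $s\in\{\pm1\}^n$, $K\ge0$, $t\in\mathbb R$, and $z_i=(\sqrt K(\iota_i-s_is/n),\ ts_i)$. For a batch $S$, put*

$$\tilde s_i=s_i-\mathrm E_S[s],\qquad V_S=1-\mathrm E_S[s]^2,\qquad d_S=1+\frac K{|S|}+\Big(t^2-\frac Kn\Big)V_S\ \ge1 .$$

*The scalar regression on $S$ has weight vector $w_S=\mathrm E_S[\tilde sz]/d_S$ and residuals $-\tilde s_i/d_S$. Moreover, $\|w_S\|^2=V_S(d_S-1)/d_S^2$ and $h_S=V_S/(4d_S)$.*

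*Proof.* The Gram matrix of the features is $K\mathrm I+(t^2-K/n)ss^\top$. Hence, for $i\in S$, the product $z_i^\top\mathrm E_S[\tilde sz]$ equals $(d_S-1)\tilde s_i$ plus a constant independent of $i$. With the stated weights and the intercept that centers the residuals, these residuals are $e_i=-\tilde s_i/d_S$. The normal equations $w_S+\mathrm E_S[ez]=0$ and $\mathrm E_S[e]=0$ then hold. The same product gives $\|w_S\|^2$, and $h_S=\frac14(\|w_S\|^2+V_S/d_S^2)$. □

*Proof of Theorem 2.3.* We may take $G=1$. Choose $s$ with $\sum_is_i=0$, and set

$$\omega=\rho/4,\qquad K=\frac{\omega}{1/m-1/n}.$$

Since $1/m-1/n=q_m(n-1)/n\ge q_m/2$, we have $K\le\kappa/2$. In Lemma A.2, for $|S|=m$,

$$d_S=1+\omega+\frac Kn\mathrm E_S[s]^2+t^2V_S,\qquad d_{[n]}=1+t^2.\tag{9}$$

*(i)* Let $\theta\in\mathbb R$, and use the features of Lemma A.2 with $t=t(\theta)$. Here $t$ is a fixed smooth function with $|t|\le1/\sqrt2$, $|t'|\le1$, $t''$ bounded, and $t(\theta)=\theta+1/4$ on $I=[0,1/4]$. The features satisfy the required bounds.

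Put $\varphi_A(t)=t/(2(t^2+A)^2)$. By (9), $d_S\ge V_S(t^2+1+\omega)$. So for $t\ge0$,

$$0\le-\partial_th_S=\frac{tV_S^2}{2d_S^2}\le\varphi_{1+\omega}(t),\qquad-\partial_th=\varphi_1(t).$$

Take $\mu=4\varphi_{1+\omega}(1/2)\le1$. By Proposition 2.1, $f$ is $C_1$-smooth for every large enough $C_1\ge1$.

On $I$, the function $\varphi_{1+\omega}(t(\theta))$ is increasing, because $3t^2<1$. Its quotient by $\theta$ is decreasing on $(0,1/4]$. Therefore

$$\mu\theta\le\varphi_{1+\omega}(t(\theta))\le\mu/4\qquad\text{on }I .$$

Since $\tau\mu\le1$, the update $\theta\mapsto(1-\tau\mu)\theta-\tau\partial_th_S$ maps $I$ into itself for every batch. Start at $\theta_0=0$. Everywhere on $I$,

$$-f'(\theta)\ge\varphi_1(t)-\varphi_{1+\omega}(t)=\int_1^{1+\omega}\frac{t\,dA}{(t^2+A)^3}\ge\frac{\omega/4}{(3/2)^3}=\frac\rho{54}.$$

*(ii)* Let $\theta\in\mathbb R^n$ and $z_i=\sqrt K(\iota_i-s_is/n)+s_i\psi(\theta)/4$. Then $\|z_i\|\le\sqrt\kappa$, $\|J_i\|\le1$ and $\Lambda\le C$. At $\theta=0$, Lemma A.2 with $t=0$ gives $g=0$ and

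$$g_S=-\frac{V_S}{8d_S^2}\mathrm E_S[\tilde sz],\qquad\|g_S\|^2=\frac{V_S^3(d_S-1)}{64d_S^4}.$$

Each $g_S$ is orthogonal to $s$ and to the all-ones vector. The mean $\mathbb Eg_S$ is invariant under permutations within classes, so it lies in the span of these two vectors. Hence $\mathbb Eg_S=0$.

By (5) and Markov's inequality, $\mathrm E_S[s]^2\le3q_m/2\le3/4$ with probability at least $1/3$. On this event, $V_S\ge1/4$. Also $1+\omega\le d_S\le3/2$, by (9) and $Kq_m/n=\omega/(n-1)$. The standard deviation of $\nabla f_S(0)$ is thus at least $c\sqrt\rho$. By (4), that of $\nabla f_S(\theta)$ is at least $(c-C\|\theta\|)\sqrt\rho$.

As functions of $\theta$, both $g$ and $\mathbb Eg_S$ vanish at $0$, and both are $C$-Lipschitz by Proposition 2.1. Take $\mu$ to be a large universal constant and $L=C_1=2\mu$. Then $f$ is $L$-smooth. On the ball $\|\theta\|\le1/\mu$, we have

$$\|\nabla f(\theta)\|\ge\frac L4\|\theta\|,\qquad\|\mathbb E\nabla f_S(\theta)\|\le L\|\theta\|,\qquad\operatorname{Var}\nabla f_S(\theta)\ge c_0\rho,$$

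for a universal $c_0\in(0,1]$. This ball is invariant under (1), because $\|g_S\|\le1$ and $\tau\mu\le1$. Start on its boundary. Then

$$\mathbb E\|\theta_{k+1}\|^2\ge(1-L\tau)^2\,\mathbb E\|\theta_k\|^2+c_0\tau^2\rho .$$

Since $(1-L\tau)^2\ge1-2L\tau$, induction gives $\mathbb E\|\theta_k\|^2\ge c_0\tau\rho/(2L)$ for all $k$. Hence $\mathbb E\|\nabla f(\theta_k)\|^2\ge c_0L\tau\rho/32$. □

### Lower bound for all algorithms

We construct problems with $\Lambda+\mu\le C_0$ for a universal $C_0$. After rescaling, we may assume $\bar L=C_0$ and $\epsilon\le c\Delta$. Set

$$N=\Big\lfloor\frac{10^{-12}\kappa}{\epsilon^2}\Big\rfloor,\quad\nu=\sqrt{\frac\kappa{4N}},\quad\eta=\frac\nu{64(1+\nu^2)},\quad\mu=\frac\eta{800},\quad H=\Big\lfloor\frac\Delta{8\eta}\Big\rfloor .$$

For $c$ small, $N$ exceeds any prescribed constant, and $5\cdot10^5\epsilon\le\nu\le10^6\epsilon\le\Delta$. It follows that

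$$\mu>4\epsilon,\qquad\eta H\le\Delta/8\le1/16,\qquad c\Delta/\epsilon\le H\le16\sqrt N .\tag{10}$$

The parameter is $\theta=(\theta^1,\dots,\theta^H)\in(\mathbb R^N)^H$. The problem is indexed by hidden vectors $\sigma_1,\dots,\sigma_H\in\{\pm1\}^N$, and we put $u_t=\sigma_t/\sqrt N$.

Fix two $C^\infty$ functions $\Gamma,\chi:\mathbb R\to[0,1]$. The function $\Gamma$ is nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. The function $\chi$ equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/3,\infty)$. Define

$$\pi_t=u_t^\top\psi(\theta^t),\qquad P_t=\prod_{j<t}\Gamma(\pi_j),\qquad a_t=P_t\,\chi(\pi_t),\qquad\Psi=\sum_{t=1}^HP_t^2(1+\pi_t).$$

On the support of $a_t$, we have $\pi_t\le1/3$ and $\pi_j\ge1/2$ for all $j<t$. These supports are therefore disjoint, and $a=\sum_ta_t\in[0,1]$. Put

$$R=\Big(1+\frac{a^2}{64(1+\nu^2)}\Big)^{1/2},\qquad v=-\frac R8\sum_ta_t\psi(\theta^t),$$

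$$\alpha=R\Big(\frac18+\eta\Psi-\eta\sum_ta_t^2\pi_t\Big),\qquad\gamma=\Big(\frac1{16}-\frac{\|v\|^2}{1+\nu^2}\Big)^{1/2}.$$

The dataset has $n=4N$ examples $(i,s,s')\in[N]\times\{\pm1\}^2$. Example $(i,s,s')$ has label $s$ and feature vector $s(\bar z+s'\zeta_i)\in\mathbb R^{N+2}$, where

$$\bar z=(v,\alpha,\gamma),\qquad\zeta_i=\Big(\frac{\sqrt\kappa}2\iota_i,\ \frac18\sum_ta_t\sigma_{t,i},\ 0\Big).$$

**Lemma A.3.** *This problem belongs to $\mathcal P(\kappa,C_0,\Delta)$ for a universal $C_0$, and*

$$f(\theta)=F(\eta\Psi(\theta))+\frac\mu2\|\theta\|^2,\qquad F(x)=\frac1{4\big(17/16+(1/8+x)^2\big)} .$$

*Proof. Size of the features.* Both $\Psi$ and $\Psi-\sum_ta_t^2\pi_t$ lie in $[0,2H]$, and $1\le R\le1.01$. So $\|v\|\le R/8$, $0\le\alpha\le R/4$ and $1/32\le\gamma^2\le1/16$. Thus $\|v\|^2+(\alpha+1/8)^2+\gamma^2\le1/4$, and each feature vector has norm at most $\sqrt\kappa/2+1/2\le\sqrt\kappa$.

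*Derivatives.* Call a map *tame* if it and its first two derivatives are bounded in operator norm by universal constants. The function $1-\Gamma$ is nonnegative with a bounded second derivative, so $\Gamma'^2\le C(1-\Gamma)$. Writing $\Gamma_j=\Gamma(\pi_j)$, with all indices below $t$, we get

$$\sum_j(\partial_{\pi_j}P_t)^2\le C\sum_j(1-\Gamma_j)\prod_{l\ne j}\Gamma_l\le C,$$

$$\sum_{j<j'}(\partial_{\pi_j}\partial_{\pi_{j'}}P_t)^2\le C\sum_{j<j'}(1-\Gamma_j)(1-\Gamma_{j'})\prod_{l\ne j,j'}\Gamma_l\le C .$$

Indeed, the middle sums are the probabilities of exactly one and exactly two failures in independent trials with success probabilities $\Gamma_j$. The diagonal second derivatives of $P_t$ are also bounded.

The map $\theta\mapsto(\pi_t)_t$ acts block by block, so its first two derivatives are bounded by universal constants. Hence $P_t$ and $a_t$ are tame. The sums weighted by $a_t$ are tame because the supports are disjoint, and $\eta\Psi$ is tame because $\eta H\le1$. The arguments of both square roots stay away from zero, so $R,v,\alpha,\gamma$ are tame. The only other term, $\sqrt\kappa\,\iota_i/2$, is constant in $\theta$. Thus $\Lambda+\mu\le C_0$.

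*Reduced objective.* The features and signs are centered. Their covariance is $\bar z$, and the feature covariance is $\bar z\bar z^\top+\Xi$, with $\Xi=N^{-1}\sum_i\zeta_i\zeta_i^\top$. The Sherman–Morrison formula gives

$$h=\frac1{4(1+Q)},\qquad Q=\bar z^\top(\mathrm I+\Xi)^{-1}\bar z .$$

At a given $\theta$, choose $t$ with $a_t=a$. Then

$$\mathrm I+\Xi=\begin{pmatrix}(1+\nu^2)\mathrm I&\nu au_t/8&0\\ \nu au_t^\top/8&1+a^2/64&0\\0&0&1\end{pmatrix}.$$

Eliminating the first block turns the middle entry into $R^2$. Since $u_t^\top v=-Ra\pi_t/8$,

$$Q=\frac{\|v\|^2}{1+\nu^2}+\frac1{R^2}\Big(\alpha-\frac{\nu a\,u_t^\top v}{8(1+\nu^2)}\Big)^2+\gamma^2=\frac1{16}+\Big(\frac18+\eta\Psi\Big)^2 .$$

This proves the formula for $f$. Finally, $0\le\eta\Psi\le\Delta/4\le1/8$, and

$$1/21\le-F'\le1/8\quad\text{on }[0,1/8].\tag{11}$$

Hence $f(0)-f^*\le\Delta/32$. □

**Lemma A.4.** *If $\pi_H(\theta)<3/4$, then $\|\nabla f(\theta)\|\ge\mu/2$.*

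*Proof.* Let $t$ be the first index with $\pi_t<3/4$. Then $P_t=1$. Every term of $\Psi$ is nondecreasing in $\pi_t$, so $\partial\Psi/\partial\pi_t\ge1$. By (11), the gradient of $f$ in the block $\vartheta=\theta^t$ is

$$\xi=-A\,\nabla\psi(\vartheta)u_t+\mu\vartheta,\qquad\text{with }A\ge\eta/21\ge36\mu .$$

If $\|\vartheta\|\le2$, then $\varrho^3\le12$, so $\|\xi\|\ge A/12-2\mu\ge\mu$.

If $\|\vartheta\|>2$ and $\pi_t\le0$, the component of $\xi$ along $\vartheta$ is at least $2\mu$.

If $\|\vartheta\|>2$ and $0<\pi_t<3/4$, then $(u_t^\top\vartheta)^2/\|\vartheta\|^2\le\frac9{16}\cdot\frac54<\frac34$. The component of $u_t$ orthogonal to $\vartheta$ thus has norm at least $1/2$, which gives $\|\xi\|\ge A/(2\varrho)$. We also have $\|\xi\|\ge2\mu-A/\varrho$. Together these give $3\|\xi\|\ge2\mu$. □

*Proof of Theorem 3.3.* Draw all the signs $\sigma_{t,i}$ independently and uniformly. Let $B=\lfloor N/64\rfloor$, and consider an algorithm with a budget of fewer than $HB$ evaluations. Pad its queries to $HB-1$ and count its output as a last query. Split these queries into $H$ consecutive rounds of $B$ queries.

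Let $\phi^{(t)}$ be the feature map obtained by replacing $\chi(\pi_t)$ by $1$ and $\Gamma(\pi_t)$ by $0$ throughout the construction. It agrees with $\phi$, with all derivatives, on the open set $\{\pi_t<1/4\}$.

In $\phi^{(t)}$ we have $a_t=P_t$, and $P_j=a_j=0$ for $j>t$. The contribution of stage $t$ to $\Psi-\sum_ja_j^2\pi_j$ is

$$P_t^2(1+\pi_t)-P_t^2\pi_t=P_t^2,$$

in which $\pi_t$ has cancelled. On example $(i,s,s')$, the whole function $\phi^{(t)}$ is therefore determined by $\sigma_1,\dots,\sigma_{t-1}$ and the single entry $\sigma_{t,i}$.

Consider an auxiliary run, with the same random seed, in which the queries of round $t$ are answered using $\phi^{(t)}$. A query point $\theta$ of round $t$ is determined by the seed, by $\sigma_1,\dots,\sigma_{t-1}$, and by the entries of $\sigma_t$ at the indices queried earlier in that round. Given these, the other entries of $\sigma_t$ are independent uniform signs.

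In $\pi_t=N^{-1/2}\sigma_t^\top\psi(\theta^t)$, the queried entries contribute at most $\sqrt{B/N}\le1/8$, because $\|\psi\|\le1$. By Hoeffding's inequality, the other entries contribute $1/8$ or more with probability at most $e^{-N/128}$. By (10), for $N$ large,

$$HBe^{-N/128}\le N^{3/2}e^{-N/128}\le1/2 .$$

So, with probability at least $1/2$, every query of every round $t$ has $\pi_t<1/4$. On this event, the auxiliary run coincides with the true run, by induction on the queries. In particular $\pi_H(\hat\theta)<1/4$, and Lemma A.4 gives $\|\nabla f(\hat\theta)\|\ge\mu/2>2\epsilon$.

Hence $\mathbb E\|\nabla f(\hat\theta)\|^2>\epsilon^2$ on average over the hidden signs, and so for some fixed choice of them. The budget must therefore be at least $HB\ge c\kappa\Delta/\epsilon^3$. Undoing the rescaling gives the stated bounds on the budget and on $n=4N$. □
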